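# A Short Proof of Uniqueness for the Bellman Equation of LTL Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objectives in linear temporal logic (LTL) are often learned through a surrogate reward with two discount factors. If the larger factor equals one, the Bellman equation can have solutions other than the value function. Xuan, Bozkurt, Pajic and Wang showed that the value function is the only solution that vanishes on the rejecting bottom strongly connected components (BSCCs). We derive their theorem from a single chain of inequalities, an instance of the classical maximum principle: the states where an incorrect solution has its largest error are undiscounted and cannot be left, so they contain a rejecting BSCC. The proof covers the discounted and undiscounted cases together and uses no matrix inverse, eigenvalue, contraction estimate or recurrence theorem. It also gives the exact maximum error of every solution.

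## 1. Introduction

Tasks for autonomous systems are often written in linear temporal logic (LTL). On a Markov decision process (MDP) with known transition probabilities, model checking finds a policy that is most likely to complete such a task (Baier and Katoen, 2008). With unknown probabilities, one can apply reinforcement learning to the surrogate reward of Bozkurt et al. (2020), which discounts accepting states by $\gamma_B$ and all other states by $\gamma$. Later work admits $\gamma=1$ (Voloshin et al., 2023; Shao and Kwiatkowska, 2023). Xuan et al. (2024) observed that the Bellman equation may then have many solutions. They proved that the correct one is singled out by its zero values on the rejecting BSCCs.

Three approaches to this theorem can be drawn from the literature. The first is the original proof.[^1] It handles $\gamma<1$ with Gershgorin's theorem. For $\gamma=1$, it solves the accepting BSCCs through a first-return chain, divides the states into five classes, and eliminates the transient blocks with matrix series. The second is the multi-step contraction of Xuan and Wang (2024), which implies uniqueness as well as a convergence rate. It deletes the rejecting BSCCs, bounds an escape probability, and estimates the row sums of a matrix power.

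The third and shortest approach is a reduction to a general result. One deletes the rejecting BSCCs and checks that each remaining state has a path to a discounted state or to a predecessor of a deleted state. The remaining system is then weakly chained diagonally dominant, hence nonsingular (Shivakumar and Chew, 1974). Azimzadeh and Forsyth (2016, Lemma 3.2) prove this nonsingularity by pushing a largest coordinate of a null vector along such a path, and they apply it to MDPs with undiscounted states.

The idea of examining a largest coordinate is classical, and we claim no credit for it. It appears in Taussky (1949) and in the uniqueness proof for reachability probabilities in Baier and Katoen (2008, Theorem 10.19). Xuan and Wang (2026, Lemma 3) use it to analyze policy improvement, and Tkachev and Abate (2012) relate nonuniqueness to absorbing sets on general state spaces.

Our simplification is to apply this idea on the whole state space, before any boundary condition is imposed. The set of states with the largest error then produces the offending BSCC by itself. This replaces all the matrix analysis of the first two approaches. From the third it keeps only the one-step inequality, and drops the reduced system, the check of the chaining hypothesis and the induction along paths. No cited result is used in the proof.

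## 2. Preliminaries

This section fixes the model and the terminology for its transition graph.

### 2.1. Product MDP and Induced Markov Chain

An LTL objective on a finite MDP becomes a Büchi objective on the product of the MDP with a suitable automaton (Sickert et al., 2016). The goal there is to visit a set $B$ of accepting states infinitely often. Fixing a memoryless policy $\pi$ on the product leaves the following object, which is all that we need.

**Definition 1.** A *Markov chain (MC) with accepting states* is a triple $(S,P,B)$, where

- $S$ is a finite nonempty set of states,
- $P:S\times S\to[0,1]$ satisfies $\sum_{s'\in S}P(s,s')=1$ for every $s\in S$,
- $B\subseteq S$ is the set of accepting states.

We suppress $\pi$ in the notation. For a path $\sigma$, we write $\sigma[i]$ for its state at time $i\ge0$ and $\sigma[1{:}]$ for the path with its first state removed. Expectation for the chain started at $s$ is $\mathbb E_s$.

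### 2.2. Closed Sets

The graph of the MC has an edge from $s$ to $s'$ when $P(s,s')>0$. Each state counts as reachable from itself.

**Definition 2.** A set $X\subseteq S$ is *closed* if $s\in X$ and $P(s,s')>0$ imply $s'\in X$.

## 3. Problem Formulation

Let $0<\gamma_B<\gamma\le1$. The reward and discount functions of Bozkurt et al. (2020) are

$$
R(s)=\begin{cases}1-\gamma_B & s\in B\\ 0 & s\notin B,\end{cases}
\qquad
\Gamma(s)=\begin{cases}\gamma_B & s\in B\\ \gamma & s\notin B.\end{cases}
\tag{1}
$$

They define the return of a path and the value function,

$$
G(\sigma)=\sum_{i=0}^{\infty}R(\sigma[i])\prod_{j=0}^{i-1}\Gamma(\sigma[j]),
\qquad
V(s)=\mathbb E_s[G(\sigma)].
\tag{2}
$$

By a *solution* we mean any function $U:S\to\mathbb R$ that satisfies the Bellman equation

$$
U(s)=R(s)+\Gamma(s)\sum_{s'\in S}P(s,s')\,U(s')\qquad\text{for all } s\in S.
\tag{3}
$$

> **Problem Formulation:** Given an MC $(S,P,B)$ and the reward (1), determine exactly when a solution of (3) equals $V$.

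The next example indicates where an incorrect solution can be detected.

**Example 1.** Let $S=\{s_1,s_2,s_3\}$, $B=\{s_2\}$ and $\gamma=1$. From $s_1$ the chain moves to $s_2$ or $s_3$ with equal probability. From $s_2$ and $s_3$ it moves to $s_3$. The solutions of (3) are

$$
U=V+c\,\Big(\tfrac{1+\gamma_B}{2},\ \gamma_B,\ 1\Big),\qquad c\in\mathbb R .
$$

Discounting reduces the error at $s_2$, and averaging passes part of this reduction on to $s_1$. The error is largest at $s_3$, from which no discounted state can be reached.

## 4. Overview of Main Results

In a general MC, the role of $s_3$ is played by the following sets.

**Definition 3.** A *BSCC* is a closed strongly connected component of the graph of the MC. It is *rejecting* if it is disjoint from $B$.

**Theorem 1** (Xuan et al., 2024, Theorem 10). *The value function $V$ is a solution of (3). A solution $U$ equals $V$ if and only if*

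*i) $\gamma<1$, or*

*ii) $\gamma=1$ and $U$ is zero on every rejecting BSCC.*

Thus $V$ is the only solution when $\gamma<1$. When $\gamma=1$, it is the only solution that vanishes on the rejecting BSCCs, and it is the only solution altogether exactly when every solution vanishes there.

## 5. Methodology

We first record two standard facts, whose short proofs are in the Appendix. We then locate the largest error of a solution and read off the theorem.

### 5.1. The value function and the BSCCs

**Lemma 1.** *The function $V$ is finite, satisfies (3), and is zero on every rejecting BSCC.*

**Lemma 2.** *Every nonempty closed set contains a BSCC.*

Lemma 1 comes from separating the first term of the return. Lemma 2 comes from choosing a minimal nonempty closed subset.

### 5.2. The states with the largest error

**Proposition 1.** *Let $U\ne V$ be a solution, and let $M=\max_{s\in S}|U(s)-V(s)|$. Then $\gamma=1$, and $|U|=M>0$ throughout some rejecting BSCC.*

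**Proof.** Put $e=|U-V|$ and $X=\{s\in S: e(s)=M\}$. The set $X$ is nonempty because $S$ is finite. For $s\in X$, subtracting the equations (3) for $U$ and $V$ gives

$$
M=e(s)\ \le\ \Gamma(s)\sum_{s'\in S}P(s,s')\,e(s')\ \le\ \Gamma(s)\,M\ \le\ M .
\tag{4}
$$

All three inequalities are therefore equalities. Since $M>0$, the third gives $\Gamma(s)=1$. The second gives $e(s')=M$ whenever $P(s,s')>0$, so $X$ is closed.

By Lemma 2, $X$ contains a BSCC $C$. As $\Gamma=1$ on $C$, (1) shows that $C\cap B=\emptyset$ and $\gamma=1$. By Lemma 1, $V=0$ on $C$, so $|U|=e=M$ there. ∎

**Proof of Theorem 1.** By Lemma 1, $V$ is a solution, and $U=V$ satisfies i) or ii). By Proposition 1, a solution $U\neq V$ satisfies neither. ∎

**Remark 1.** Proposition 1 also gives the exact error. Choose one state $z_k$ in each rejecting BSCC. Then every solution satisfies

$$
\max_{s\in S}|U(s)-V(s)|=\max_k|U(z_k)|,
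$$

where an empty maximum is $0$. The inequality "$\ge$" holds because $V(z_k)=0$. The inequality "$\le$" is trivial for $U=V$ and follows from Proposition 1 otherwise. In particular, it suffices to impose a zero at one state of each rejecting BSCC.

**Remark 2.** If $\gamma=1$, then $R+\Gamma=1$, so the constant function $1$ is a solution. If there is no rejecting BSCC, Theorem 1 gives $V\equiv1$, which recovers Proposition 12 of Xuan et al. (2024). If there is one, the solutions $1$ and $V$ differ on it. Hence (3), with no side condition, has a unique solution if and only if $\gamma<1$ or the MC has no rejecting BSCC.

## 6. Conclusion

The uniqueness theorem of Xuan et al. (2024) follows from the equality case of (4). A nonzero largest error can occur only at an undiscounted state whose successors all have the same error, so it must occur on a rejecting BSCC. This one observation covers both $\gamma<1$ and $\gamma=1$, and it shows that the maximum error of a solution can be read from one state in each rejecting BSCC.

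## Appendix

### Proof of Lemma 1

Only visits to $B$ contribute to the return (2), and the $k$th visit contributes at most $(1-\gamma_B)\gamma_B^{k-1}$. Hence $0\le G\le1$, and $V$ is finite. Separating the first term gives

$$
G(\sigma)=R(\sigma[0])+\Gamma(\sigma[0])\,G(\sigma[1{:}]).
$$

By the Markov property, $\mathbb E_s[G(\sigma[1{:}])]=\sum_{s'}P(s,s')V(s')$, so taking expectations gives (3). A path that starts in a rejecting BSCC never visits $B$, so its return is zero. ∎

### Proof of Lemma 2

Let $C$ be a nonempty closed subset of the given set with the fewest states. The states reachable from any $s\in C$ form a nonempty closed subset of $C$, and hence are exactly $C$. So $C$ is a closed strongly connected component. ∎

[^1]: Comparisons and statement numbers refer to the arXiv text of Xuan et al. (2024). We have not examined the proofs in what appears to be a later journal version, at cambridge.org/core/product/96EA52DC0627B11BF32E70694EF06034.
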